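# The Price of Overwriting in Adaptive Experience Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an off-policy gradient estimate can be reduced by learning which stored experiences to sample. A replay buffer, however, keeps overwriting the experiences that the sampler has learned about. We ask what this costs, measured as regret against the best choice in hindsight of one priority per experience. Let $b$ be the batch size, and let $r_i$ be the expected number of times uniform sampling would replay experience $i$ before it is overwritten. For gradient norms at most one and for every overwriting schedule, we prove that the minimax regret lies between $1/180$ and $30$ times $b^{-1}\sum_i\min\{r_i,r_i^{2/3}\}$. One closed-form algorithm, pairwise experience selection (PES), attains the upper bound for all schedules. It needs no restarts, tuning or smoothness, and both the gradients and the overwriting may react to its choices. PES learns a ratio for each pair of experiences and combines these mutually inconsistent ratios into one distribution. For first-in-first-out and random overwriting at replay ratio $r$, the optimal regret per step is $\Theta(r^{-1/3})$, whatever the buffer size.

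## I. Introduction

Off-policy reinforcement learning (RL) stores past experience in a buffer and reuses it to estimate gradients [3]. The noise in these estimates depends on how the buffer is sampled. Prioritised replay [4] gives each experience a priority and samples in proportion to it. Adaptive experience selection (AES), due to Mohamad and Montana [1], learns the sampling distribution online with the gradient variance as its loss.

AES builds on the work of Borsos, Krause and Levy [2], who obtain regret $\tilde O(n^{1/3}T^{2/3})$ over $T$ steps on a fixed set of $n$ items. A replay buffer is not fixed. AES handles this by restarting periodically. Its analysis assumes smooth gradients, a Polyak–Łojasiewicz inequality, and little overwriting between restarts.

This leaves a basic question: *how much variance does overwriting itself force on the sampler, and how does the amount depend on which experiences are overwritten?* Neither of the usual competitors isolates this cost. A fixed distribution over buffer slots ignores the replacement of their contents. The best distribution at every step cannot be matched even in a static buffer.

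In this paper, we take as competitor the best prioritised replay in hindsight, with one priority per experience. We determine the minimax regret, up to absolute constants, for every overwriting schedule, buffer size $n\ge2$ and batch size $b\le n$. The answer is a sum of separate charges, one per experience, each depending only on that experience's lifetime. This holds although the competitor's normalisation couples all the experiences and its priorities may span an arbitrarily wide range.

The main tool is a reduction of experience selection to two-item problems. The two members of a pair do not change while the pair exists, so its learner never has to deal with overwriting. We also give a sparse implementation and evaluate the formula for common overwriting rules, including that of AES.

## II. Background

### A. Policy gradient with experience replay

Let $\pi_\theta$ be a policy, $p(\tau|\pi_\theta)$ its trajectory distribution, and $R(\tau)$ the return. At update step $t$, a stored trajectory $\tau_i$ generated by a behaviour policy $\mu_i$ contributes the importance-weighted gradient

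$$
g_t(i)=\frac{p(\tau_i|\pi_{\theta_t})}{p(\tau_i|\mu_i)}\,R(\tau_i)\,\nabla\log p(\tau_i|\pi_{\theta_t}).
$$

We write $d_t(i)=\|g_t(i)\|^2$. Nothing below depends on the form of $g_t(i)$, so experiences may also be single transitions.

### B. Variance of experience selection

Let $\mathcal B_t$ be the set of $n$ stored experiences. Draw $b$ of them independently from a positive distribution $p$, and average the vectors $g_t(i)/(np(i))$. The result is unbiased for the buffer mean $\bar g_t$. The trace of its covariance, given the buffer and the policy, is $(f_t(p)-\|\bar g_t\|^2)/b$, where

$$
f_t(p)=\frac1{n^2}\sum_{i\in\mathcal B_t}\frac{d_t(i)}{p(i)}.
$$

This is the loss used in [1], [2], with their factor $n^{-2}$ included.

## III. Methodology

### A. Problem formulation

The buffer has $n\ge2$ slots and is full from step 1. The batch size satisfies $1\le b\le n$. Between steps, any slots may be overwritten with new experiences. An overwritten experience does not return. We call $\mathcal B_1,\dots,\mathcal B_T$ the *schedule*.

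At step $t$ the sampler is told which slots have changed, chooses $p_t$, draws its batch, and sees the gradients of the drawn experiences only. Both $\mathcal B_t$ and $d_t$ may depend on everything that happened before these draws.

**Assumption 1 (Bounded gradients).** For all $t$ and $i\in\mathcal B_t$, $d_t(i)\le1$.

Any known bound $G$, such as that of [1, Lemma 1], reduces to this case by rescaling. The regret bounds are then multiplied by $G$.

Positive priorities $w=(w_i)$, one for each experience ever stored, define distributions $p_t^w(i)=w_i/\sum_{j\in\mathcal B_t}w_j$. The regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^Tf_t(p_t)-\inf_w\sum_{t=1}^Tf_t(p_t^w).
$$

This competitor includes every fixed distribution over slots and every exponential recency weighting. It equals the dynamic competitor $\sum_t\inf_pf_t(p)$ of [1] whenever $d_t(i)$ is a function of $t$ times a function of $i$. In general the dynamic competitor is out of reach. If the $d_t(i)$ are independent fair bits, every sampler has expected loss at least $1/2$ per step, whereas the dynamic competitor has $1/4+1/(4n)$.

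Put $h=b/n$. If experience $i$ is present for $\ell_i$ of the $T$ steps, its *replay count* is $r_i=h\ell_i$. Thus $\sum_ir_i=bT$. Define

$$
C_T=\frac1b\sum_i\varphi(r_i),\qquad \varphi(r)=\min\{r,r^{2/3}\}.
$$

We will show that $C_T$ is the minimax regret up to constants.

### B. Experience selection with pairwise ratios

Let $a_{ij}=h\sum_{t:\,i,j\in\mathcal B_t}d_t(i)$. Sums over $i,j$ run over ordered pairs, including $i=j$. Expanding the competitor's normalisation gives

$$
b\sum_tf_t(p_t^w)=\frac1n\sum_{i,j}a_{ij}\frac{w_j}{w_i}\ \ge\ \frac1n\sum_{i,j}\sqrt{a_{ij}a_{ji}}.\tag{1}
$$

Finding the best priorities is therefore a matrix balancing problem [6]. The right-hand side is what could be achieved if each pair chose its own ratio $\rho_{ij}$ in place of $w_j/w_i$. Such ratios need not come from any priorities, but they can still be used for sampling.

**Lemma 1.** Suppose that $\rho_{ij}>0$ and $\rho_{ij}\rho_{ji}=1$ for all $i,j\in\mathcal B_t$. Then there is a distribution $p$ with $1/p(i)\le\sum_j\rho_{ij}$ for all $i$.

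*Proof.* Put $y_i=1/\sum_j\rho_{ij}$. Pairing the terms $(i,j)$ and $(j,i)$ gives $\sum_iy_i=\sum_{i,j}\rho_{ij}y_i^2\ge(\sum_iy_i)^2$. Hence $\sum_iy_i\le1$, and $p\propto y$ works. ∎

This inequality is known in decision analysis, where it underlies the harmonic consistency index of Stein and Mizzi [7]. Here it shows that the sampler's loss can be charged to separate two-item learners.

### C. Experience selection with age-dependent exploration

Since only sampled gradients are observed, the learners also need exploration. A young pair needs more than an old one, and an old experience belongs to pairs of both kinds. We therefore give each pair its own exploration rate and build these rates into Lemma 1.

To allow sparse implementations, we weight the pairs by a matrix $W$ indexed by slots. Call $W$ *admissible* if it is symmetric, entrywise nonnegative and positive semidefinite, with unit row sums. Then $y^\top Wy\ge(\sum_iy_i)^2/n$ for all $y$. For experiences $i,j$, the symbol $W_{ij}$ denotes the entry of their slots. The default choice is $W_{ij}=1/n$.

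At step $t$, let $u_{ij}$ be $h$ times the number of steps, including $t$, that $i$ and $j$ have spent together. Each pair has accumulators $A_{ij}$ and $A_{ji}$, initially zero. Suppressing the index $t$, define

$$
\nu_{ij}=\lceil u_{ij}^{1/3}\rceil,\qquad \kappa_{ij}=\frac1{\nu_{ij}},\qquad \rho_{ij}=\sqrt{\frac{A_{ji}+\nu_{ij}}{A_{ij}+\nu_{ij}}}.\tag{2}
$$

Let $\bar\rho_{ij}$ be $\rho_{ij}$ clipped to $[\kappa_{ij},1/\kappa_{ij}]$, so that $\bar\rho_{ij}\bar\rho_{ji}=1$. The sampling distribution is given by

$$
x_i=\frac{1+\sum_jW_{ij}\kappa_{ij}(1-\kappa_{ij})\bar\rho_{ij}}{\sum_jW_{ij}\left[(1-\kappa_{ij})\bar\rho_{ij}+2\kappa_{ij}\right]},\qquad
p_t(i)=\frac{x_i+\eta}{n(X+\eta)},\tag{3}
$$

where $X=\frac1n\sum_ix_i$, $\eta=(X-1)_+$, and all sums run over $\mathcal B_t$.

**Lemma 2.** The distribution in Eq. (3) satisfies $\eta\le3/8$ and $1/(np_t(i))\le1/x_i+\eta$. Moreover,

$$
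bf_t(p_t)\le h\sum_{i,j\in\mathcal B_t}W_{ij}\left(\rho_{ij}q_{ij}+\tfrac{27}{8}\kappa_{ij}\right),
$$

where $q_{ij}=d_t(i)(1-\kappa_{ij})(1-\kappa_{ij}/x_i)_+$.

*Proof.* See Appendix A.

Each pair thus pays only for its own exploration. In return, its loss on $i$ is discounted when $i$ is sampled too rarely for that pair to learn from it.

### D. Non-regret pairwise experience selection

> **Algorithm 1: Pairwise Experience Selection (PES)**
>
> **Input:** batch size $b$, admissible matrix $W$. For $t=1,2,\dots$:
>
> 1. Delete the pairs containing an overwritten experience. Set $A_{ij}=A_{ji}=0$ for each new pair.
> 2. Compute $p_t$ from Eqs. (2) and (3).
> 3. Draw $b$ experiences independently from $p_t$ and update the policy. Let $K_t(i)$ be the number of draws of $i$.
> 4. For each drawn $i$ and each $j\in\mathcal B_t$ with $W_{ij}>0$ and $\nu_{ij}\ge2$, set
> $$A_{ij}\leftarrow A_{ij}+\frac{K_t(i)\,d_t(i)}{np_t(i)+\kappa_{ij}/2}.$$

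Line 1 keeps everything that was learned about the surviving pairs. Line 2 applies the square-root rule of [2] within each pair and combines the results. Line 4 uses a downward-biased estimate, as in implicit exploration [8], [9].

**Lemma 3.** Let $i\ne j$ with $W_{ij}>0$. Let $U_{ij}$ be the final value of $u_{ij}$, or zero if the two never meet. Then

$$
\mathbb E\sum_{t:\,i,j\in\mathcal B_t}h(\rho_{ij}q_{ij}+\rho_{ji}q_{ji})\le2\,\mathbb E\left[\sqrt{a_{ij}a_{ji}}+9\varphi(U_{ij})\right].
$$

*Proof.* See Appendix B.

**Theorem 1.** Let $\Lambda_W=b^{-1}\sum_{i,j}W_{ij}\sqrt{a_{ij}a_{ji}}$. Under Assumption 1, for every $T$ and for adaptively chosen gradients and schedules, PES satisfies

$$
\mathbb E\sum_{t=1}^Tf_t(p_t)\le\mathbb E\left[\Lambda_W+30\,C_T\right].
$$

In particular, with $W_{ij}=1/n$,

$$
\mathbb E\,\mathrm{Reg}_T\le30\,\mathbb E\,C_T.
$$

*Proof.* See Appendix C.

No sampler improves on this by more than a constant factor on any schedule, even if it knows that schedule in advance.

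**Theorem 2.** For every fixed schedule and every sampler, there is a fixed array $d_t(i)\in\{0,1\}$ for which

$$
\mathbb E\,\mathrm{Reg}_T\ge C_T/180.
$$

*Proof.* See Appendix D.

### E. Experience selection with sparse pairs

Storing all $n^2$ pairs is impractical for large buffers. The next result shows that a number of partners independent of $n$ suffices for any given accuracy. Let $N$ be the total number of experiences stored.

**Theorem 3.** If $W$ is admissible with at most $k$ nonzero entries per row, PES uses $O(nk)$ memory and $O((N+bT)k\log n)$ operations, apart from the policy updates. Under Assumption 1, the following bounds hold.

(i) Let $\lambda=\|W-\mathbf 1\mathbf 1^\top/n\|_2$. For adaptively chosen gradients and schedules,

$$
\mathbb E\,\mathrm{Reg}_T\le30\,\mathbb E\,C_T+4\lambda^{1/3}T.
$$

(ii) Suppose that $k$ divides $n$. Partition the slots uniformly at random into blocks of size $k$, and put $W_{ij}=1/k$ within blocks and zero elsewhere. For gradients and a schedule fixed in advance,

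$$
\mathbb E\,\mathrm{Reg}_T\le30\,C_T+T/k.
$$

*Proof.* See Appendix E.

For each even $k\ge4$ and all sufficiently large $n$, there is an explicit $k$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $3\sqrt k$ in absolute value [11, Theorem 1.3]. If $\Gamma$ is its adjacency matrix, then $W=(\Gamma+3\sqrt kI)/(k+3\sqrt k)$ is admissible with $\lambda\le6/\sqrt k$. An additional regret of $Tr^{-1/3}$ therefore takes $O(r^2)$ partners per experience in case (i), and blocks of size about $r^{1/3}$ in case (ii).

## IV. Related work

**Online variance reduction.** Learning a sampling distribution from bandit feedback was studied in [12], [13]. For a fixed set and $b=1$, Borsos et al. [2] prove pseudo-regret $74n^{1/3}T^{2/3}$. Their bound on expected regret against adaptive gradients has additional logarithmic factors. Zeng et al. [14] treat batches formed by independent sampling. The static case of Theorem 1 gives expected regret $30(n/b)^{1/3}T^{2/3}$ against adaptive gradients, without knowledge of $T$.

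El Hanchi and Stephens [15] bound dynamic regret under smoothness and decreasing step sizes. Zhao et al. [16] bound it through the total variation of the competitor, and leave the analysis of changing availability open. All of these guarantees concern a fixed set of items. Carpentier and Munos [10] prove a cube-root lower bound for stratified sampling with fixed strata. Theorem 2 rests on the same difficulty, that of detecting small variances, and applies it to each experience at the scale of its own lifetime.

**Experience selection in RL.** Lahire et al. [17] interpret prioritised replay as importance sampling of gradients. Zheng et al. [18] select past data by a variance criterion. The closest work is [1], which is the only earlier regret analysis of this loss with overwriting that we know of. It uses the dynamic competitor under additional assumptions and gives no lower bound.

**Changing action sets.** Sleeping bandits [19] compete with a fixed ranking of actions under linear losses. Priorities play the corresponding role here. A ranking would not suffice, because every stored experience needs positive probability. We are not aware of an earlier use of reciprocal matrices in online variance reduction.

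## V. Case studies

We now apply the theorems to particular buffers. The corollaries are proved in Appendix F.

**Corollary 1 (Arbitrary overwriting).** Every schedule satisfies

$$
N/n\le C_T\le(N/b)^{1/3}T^{2/3}.
$$

Hence, for fixed $n$, $b$ and a fixed infinite schedule, sublinear regret is achievable if and only if $N=o(T)$.

**Corollary 2 (Steady overwriting).** Suppose that one experience is inserted after every $m$ steps, so that there are $r=bm$ draws per insertion. Let $n\ge3$ and $T\ge2nm$. The minimax regret is $\Theta(Tr^{-1/3})$, with absolute constants, under each of these rules:

- first-in-first-out (FIFO);
- overwriting a uniformly random slot;
- the rule of [1], which overwrites $i$ with probability $(1-p_t(i))/(n-1)$.

The quantity $r$ is the replay ratio [5], counted in draws. It alone sets the order of the regret per step, which neither a larger buffer nor longer training reduces.

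**Corollary 3 (Reservoir overwriting).** Let $bT\ge n$. Suppose that each slot is overwritten just before step $t$ with probability at most $1/t$, as in reservoir sampling [20] with one candidate per step. Then

$$
(n/b)^{1/3}T^{2/3}\le\mathbb E\,C_T\le4(n/b)^{1/3}T^{2/3}.
$$

A reservoir thus costs the same order as a buffer that never changes.

The number of insertions does not determine the regret. Suppose that a fraction $\alpha$ of the slots turn over with replay count $r\ge1$, while the others hold permanent data such as demonstrations. Then $C_T/T\to\alpha r^{-1/3}$. The bound of Corollary 1, which only counts insertions, gives $(\alpha/r)^{1/3}$. PES attains the smaller rate without being told which slots are permanent.

**Corollary 4 (Restarting).** Suppose that a sampler restarts from its initial state every $M$ steps, where $M$ divides $T$. Even on a static buffer, its worst-case expected regret is at least

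$$
\frac{T}{180}\min\left\{1,\left(\frac{n}{bM}\right)^{1/3}\right\}.
$$

With the condition $M^2<n$ of [1] and $b\le\sqrt n$, this is $T/180$. So in that regime AES cannot have sublinear regret under Assumption 1 alone.

## VI. Conclusion and Discussion

We have determined the cost of overwriting for experience selection. An experience with replay count $r$ contributes $\min\{r,r^{2/3}\}/b$ to the minimax regret, up to constants, whatever happens in the rest of the buffer. PES attains this for all schedules at once.

As in [1], regret is measured along the realised policies and buffers, and variance is conditional on the buffer. The results do not bound the return of the learned policy. The lower bounds concern arbitrary bounded gradients and samplers that learn only from replayed gradients. Smoothness or informative features may allow smaller regret. We have not evaluated PES experimentally. It remains open whether a constant number of stored values per experience can achieve regret $O(C_T)$ on every schedule.

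## Appendix: Proofs

Label each experience by its slot and arrival step. This gives a fixed finite set of labels even when the schedule is random. Labels that never occur contribute zero to every sum. We write $\mathbb E_t$ for expectation given everything before the draws of step $t$, including $\mathcal B_t$, $d_t$ and $p_t$.

### A. Proof of Lemma 2

The definition of $x_i>0$ is equivalent to

$$
\frac1{x_i}=\sum_jW_{ij}\left[(1-\kappa_{ij})\bar\rho_{ij}\left(1-\frac{\kappa_{ij}}{x_i}\right)+2\kappa_{ij}\right].\tag{4}
$$

Multiply by $x_i^2/n$, sum over $i$, and average the terms $(i,j)$ and $(j,i)$. This gives $X=\frac1n\sum_{i,j}W_{ij}S_{ij}$, where, with $\kappa=\kappa_{ij}$ and $\rho=\bar\rho_{ij}$,

$$
S_{ij}=\frac{1-\kappa}2\left[\rho x_i(x_i-\kappa)+\rho^{-1}x_j(x_j-\kappa)\right]+\kappa(x_i^2+x_j^2).
$$

Put $v=(x_i+x_j)/2$. Completing the squares and using $\rho+\rho^{-1}\le\kappa+\kappa^{-1}$,

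$$
\begin{aligned}
\tfrac12\left[\rho x_i(x_i-\kappa)+\rho^{-1}x_j(x_j-\kappa)\right]
&\ge\left(x_i-\tfrac\kappa2\right)\left(x_j-\tfrac\kappa2\right)-\tfrac{\kappa^2}8(\rho+\rho^{-1})\\
&\ge x_ix_j-\kappa v-\tfrac\kappa8.
\end{aligned}
$$

Since $x_ix_j\le v^2$ and $x_i^2+x_j^2\ge2v^2$, we obtain

$$
S_{ij}\ge x_ix_j+\kappa\left(v^2-v-\tfrac18\right)\ge x_ix_j-\tfrac38\kappa.
$$

Let $\bar\kappa=\frac1n\sum_{i,j}W_{ij}\kappa_{ij}\le1$. Admissibility gives $X\ge X^2-\frac38\bar\kappa$. If $X>1$, then $X-1\le X(X-1)\le\frac38\bar\kappa$. In all cases, therefore, $\eta\le\frac38\bar\kappa$.

Next,

$$
(x_i+\eta)(1/x_i+\eta)\ge1+2\eta\ge X+\eta,
$$

which proves $1/(np_t(i))\le1/x_i+\eta$. Consequently

$$
f_t(p_t)\le\tfrac38\bar\kappa+\frac1n\sum_i\frac{d_t(i)}{x_i}.
$$

By Eq. (4), together with $\bar\rho_{ij}\le\rho_{ij}+\kappa_{ij}$ and $0\le q_{ij}\le1$,

$$
\frac{d_t(i)}{x_i}\le\sum_jW_{ij}(\rho_{ij}q_{ij}+3\kappa_{ij}).
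$$

Substituting and multiplying by $b=hn$ completes the proof. ∎

### B. Proof of Lemma 3

We drop the pair indices. Unprimed quantities refer to $(i,j)$ and primed ones to $(j,i)$. Call a step *active* if both experiences are present and $\nu\ge2$, that is, $u>1$. On their other common steps $\kappa=1$, so $q=q'=0$. All quantities are frozen after the pair's last step.

**Step 1: a potential pays for the loss.** Define

$$
\Phi=2\sqrt{(A+\nu)(A'+\nu)}-2\nu.
$$

It is zero before the first update. It does not decrease when $\nu$ increases, because $\partial_\nu\Phi=\rho+\rho'-2\ge0$.

Consider an active step. Put $P=A+\nu$ and $P'=A'+\nu$, and let $Y,Y'$ be the increments in line 4. For $y,y'\ge0$,

$$
1+\frac{y+y'}2-\sqrt{(1+y)(1+y')}=\frac{(\sqrt{1+y}-\sqrt{1+y'})^2}2\le\frac{y^2+y'^2}8.
$$

Taking $y=Y/P$ and $y'=Y'/P'$, the update increases $\Phi$ by at least

$$
\rho\left(Y-\frac{Y^2}{4P}\right)+\rho'\left(Y'-\frac{Y'^2}{4P'}\right).
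$$

Write $d=d_t(i)$, $s=np_t(i)$, $\gamma=\kappa/2$ and $z=\gamma/(s+\gamma)$. The count $K_t(i)$ is binomial with mean $hs$. Hence

$$
\mu:=\mathbb E_tY=hd(1-z)\le1,\qquad \mathbb E_tY^2\le\frac{\mu}{s+\gamma}+\mu^2.
$$

Since $1/(4P)\le\gamma/2$ and $z,\gamma\in[0,1]$,

$$
\mathbb E_t\left[Y-\frac{Y^2}{4P}\right]\ge\mu\left(1-\frac z2-\frac\gamma2\right)\ge hd(1-z)^2(1-\gamma).
$$

Lemma 2 gives

$$
(1-z)^{-1}=1+\gamma/s\le(1+\gamma/x_i)(1+\gamma/2).
$$

Using $(1+v)^{-2}\ge(1-2v)_+$ for $v\ge0$, we get $(1-z)^2\ge(1-\kappa/x_i)_+(1-\gamma)$. As $(1-\gamma)^2\ge1-\kappa$, it follows that $\mathbb E_t[Y-Y^2/(4P)]\ge hq$. The same holds for $Y'$. Summing over steps,

$$
\mathbb E\sum_th(\rho q+\rho'q')\le\mathbb E\,\Phi_{\rm final}.\tag{5}
$$

**Step 2: the accumulators overshoot little.** Let $D$ be $A$ minus the sum of $hd_t(i)$ over the active steps so far. As in [9], we use $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$. With $v=\kappa d/s$, this gives $\exp(\kappa d/(s+\gamma))\le1+\kappa d/s$. On an active step, therefore,

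$$
\mathbb E_t\,e^{\kappa Y}\le(1+\kappa d/n)^b\le e^{\kappa hd}.\tag{6}
$$

Set $V=0$ before the first active step, and from then on set

$$
V=\nu^2e^{D/\nu}-\tfrac e2\nu^2.
$$

At the start of the first active step $D=0$, so $V<0$. By Eq. (6), an update does not increase $V$ in conditional expectation. An increase of $\nu$ does not increase $V$ either, because

$$
\partial_\nu V=\nu\left[(2-D/\nu)e^{D/\nu}-e\right]\le0.
$$

Whether a step is active, and its value of $\nu$, are determined before its draws. Hence $\mathbb E\,V_{\rm final}\le0$, even if the pair is overwritten adaptively. Since $v_+\le e^{v-1}$ for all real $v$, the final values satisfy

$$
\mathbb E\left[\nu D_+\mathbf 1_{U>1}\right]\le\tfrac12\,\mathbb E\left[\nu^2\mathbf 1_{U>1}\right].\tag{7}
$$

The same bound holds for $D'$.

**Step 3: the final potential.** If $U\le1$, then $\Phi_{\rm final}=0$. Otherwise $\nu\ge2$, $A\le a+D_+$, $A'\le a'+D'_+$, and $a,a'\le U\le\nu^3$. Put $S=D_++D'_+$. Expanding the product and using subadditivity of the square root,

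$$
\begin{aligned}
\tfrac12\Phi_{\rm final}
&\le\sqrt{aa'}+\sqrt{\nu^3(2\nu+S)}+\sqrt{(\nu+D_+)(\nu+D'_+)}-\nu\\
&\le\sqrt{aa'}+\sqrt2\,\nu^2+\tfrac{\sqrt2}4\nu S+\tfrac12S.
\end{aligned}
$$

We have $S/2\le\nu S/4$ and $\sqrt2+(\sqrt2+1)/4<9/4$. Eq. (7) then gives

$$
\tfrac12\,\mathbb E\,\Phi_{\rm final}\le\mathbb E\sqrt{aa'}+\tfrac94\,\mathbb E\left[\nu^2\mathbf 1_{U>1}\right].
$$

Finally, $\nu^2\le4\varphi(U)$ when $U>1$. Combining with Eq. (5) proves the lemma. ∎

### C. Proof of Theorem 1

For every pair, including $i=j$,

$$
\sum_{t:\,i,j\in\mathcal B_t}h\kappa_{ij}\le\int_0^{U_{ij}}\min\{1,v^{-1/3}\}\,dv\le\tfrac32\varphi(U_{ij}).
$$

On the diagonal, $\rho_{ii}=1$ and $\sum_thq_{ii}\le a_{ii}$. Sum Lemma 2 over $t$ and apply Lemma 3 to the other pairs. Since $9+\frac{27}8\cdot\frac32<15$,

$$
b\,\mathbb E\sum_tf_t(p_t)\le\mathbb E\Big[b\Lambda_W+15\sum_{i,j}W_{ij}\varphi(U_{ij})\Big].
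$$

Order the experiences by arrival, breaking ties by slot. Every $i\le j$ that meets $j$ is present when $j$ arrives. These experiences occupy distinct slots, so their weights $W_{ij}$ sum to at most one. Also $U_{ij}\le r_j$. Hence

$$
\sum_{i,j}W_{ij}\varphi(U_{ij})\le2\sum_j\varphi(r_j)=2bC_T.
$$

This proves the first claim. The second follows from Eq. (1), which holds on every realisation. ∎

### D. Proof of Theorem 2

Call $\lfloor n/2\rfloor$ of the slots *anchor slots* and the others *test slots*. An experience in an anchor slot has $\sigma_i=1$. An experience in a test slot has $\sigma_i\in\{0,\delta_i\}$, chosen by an independent fair coin, with $\delta_i\le1$ specified below. Given these values, the $d_t(i)$ are independent Bernoulli variables with means $\sigma_i^2$. The gradient is $d_t(i)$ times a fixed unit vector, so it reveals nothing further.

Let $\bar\sigma_t\in[1/3,1]$ be the mean of $\sigma_i$ over $\mathcal B_t$, and let $s_t(i)=np_t(i)$. The priorities $w_i=\sigma_i+\epsilon$, with $\epsilon\downarrow0$, have conditional expected loss $\bar\sigma_t^2$ at step $t$. The sampler has conditional expected loss $\frac1n\sum_i\sigma_i^2/s_t(i)$. Since $\sum_is_t(i)=n$,

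$$
b\,\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_iZ_i,\qquad
Z_i=h\sum_{t:\,i\in\mathcal B_t}\frac{(\sigma_i-\bar\sigma_ts_t(i))^2}{s_t(i)}\ge0.\tag{8}
$$

Eq. (8) and the next lemma also hold when the overwriting depends on the sampler's past choices and on independent randomness.

**Lemma 4.** Condition on the history up to the arrival of $i$ in a test slot. Consider a window of $\ell$ steps that starts at this arrival and ends by step $T$. Put $r=h\ell$ and $\delta_i=\delta=\min\{1,r^{-1/3}\}$. Suppose that, when $\sigma_i=0$, experience $i$ survives the window with probability at least $9/10$. Then $\mathbb EZ_i\ge\varphi(r)/90$.

*Proof.* Note that $\delta r=\varphi(r)$ and $\delta^3r\le1$. Subscripts $0$ and $\delta$ indicate the value of $\sigma_i$. Over the part of the window in which $i$ is present, let $K$ be its number of draws and let $Q=h\sum_ts_t(i)$. Then $\mathbb E_0K=\mathbb E_0Q$.

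When $\sigma_i=0$, we have $Z_i\ge Q/9$. So if $\mathbb E_0Q\ge\delta r/5$, then $\mathbb E_0Z_i\ge\delta r/45$, and the claim follows.

Otherwise, let $\mathcal E$ be the event that $i$ survives the window and that $Q,K\le\delta r/2$. By Markov's inequality,

$$
\mathbb P_0(\mathcal E)\ge1-\tfrac1{10}-\tfrac25-\tfrac25=\tfrac1{10}.
$$

Couple the runs with $\sigma_i=0$ and $\sigma_i=\delta$ by sharing all randomness other than the values $d_t(i)$. They agree throughout the window if, in the second run, $d_t(i)=0$ at every step at which the first run draws $i$. Given a first run in $\mathcal E$, this has probability at least $1-\delta^2K\ge1/2$. Thus $\mathbb P_\delta(\mathcal E)\ge1/20$.

For every $s>0$,

$$
\frac{(\delta-\bar\sigma_ts)^2}s\ge\frac{(\delta-s)_+^2}s\ge2\delta-3s.
$$

On $\mathcal E$ with $\sigma_i=\delta$, this gives $Z_i\ge2\delta r-3Q\ge\delta r/2$. Hence $\mathbb E_\delta Z_i\ge\delta r/40$, and the claim again follows. ∎

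For a fixed schedule, take as test slots the $\lceil n/2\rceil$ slots with the largest totals of $\varphi(r_i)$. They carry at least half of $\sum_i\varphi(r_i)$. Apply Lemma 4 with $\ell=\ell_i$ to each of their experiences. Eq. (8) gives $\mathbb E\,\mathrm{Reg}_T\ge C_T/180$. The random array $d$ is independent of the sampler's randomness, so some fixed realisation satisfies the same bound. ∎

### E. Proof of Theorem 3

**Cost.** Store only the pairs with $W_{ij}>0$, together with the numerator and denominator of each $x_i$. Keep the $x_i$ in a sum tree. The distribution $p_t$ is a mixture of the normalised $x_i$ and the uniform distribution, so one draw takes $O(\log n)$ operations.

The number $\nu_{ij}$ equals $\min\{\nu_{ii},\nu_{jj}\}$. The stored quantities therefore change only when an experience arrives, is drawn, or has its $\nu_{ii}$ increased. Each such event affects $O(k)$ pairs and $O(k)$ tree entries. The increases for experience $i$ occur at known ages, and there are at most $r_i$ of them. There are thus at most $N+2bT$ events.

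**Part (i).** If $\lambda=0$, this is Theorem 1. Otherwise $0<\lambda\le1$. Fix $w$, put $\epsilon=\lambda^{1/3}$, and let $c_{ij}$ be $w_j/w_i$ clipped to $[\epsilon,1/\epsilon]$. Write $E=W-\mathbf 1\mathbf 1^\top/n$. Since $c_{ij}c_{ji}=1$ and $c_{ij}\le w_j/w_i+\epsilon$,

$$
\Lambda_W\le\sum_t\frac1n\sum_{i,j\in\mathcal B_t}W_{ij}d_t(i)c_{ij}
\le\sum_t\Big[f_t(p_t^w)+\epsilon+\frac1n\sum_{i\in\mathcal B_t}\Big|\sum_{j\in\mathcal B_t}E_{ij}c_{ij}\Big|\Big].\tag{9}
$$

Fix $t$ and number $\mathcal B_t$ in increasing order of $w$. Put $F_i(l)=\sum_{j\le l}E_{ij}$, so that $F_i(0)=F_i(n)=0$. The sequence $c_{ij}$ is nondecreasing in $j$, with total increase at most $1/\epsilon$. Summation by parts gives

$$
\Big|\sum_jE_{ij}c_{ij}\Big|\le\epsilon^{-1}\max_l|F_i(l)|.
$$

Let $L=\lceil\lambda^{-2/3}\rceil$ and $l_g=\lceil gn/L\rceil$ for $g=0,\dots,L$. An index strictly between consecutive grid points is within $n/L$ of both. Since $E_{ij}\ge-1/n$,

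$$
\max_l|F_i(l)|\le\frac1L+\max_{1\le g\le L}|F_i(l_g)|.
$$

For each $l$, the vector $(F_i(l))_i$ is $E$ applied to an indicator vector, so $\frac1n\sum_iF_i(l)^2\le\lambda^2$. By Cauchy–Schwarz,

$$
\frac1n\sum_i\max_l|F_i(l)|\le\frac1L+\lambda\sqrt L\le3\lambda^{2/3}.
$$

Eq. (9) now gives $\Lambda_W\le\sum_tf_t(p_t^w)+4\lambda^{1/3}T$ for every $w$ and every realisation. Apply Theorem 1.

**Part (ii).** Every such $W$ is admissible, and the $a_{ij}$ do not depend on the partition. For distinct slots, $\mathbb EW_{ij}=(k-1)/(k(n-1))\le1/n$. The terms with $i=j$ contribute $\sum_ia_{ii}/(bk)\le T/k$ to $\Lambda_W$. Eq. (1) and Theorem 1 give the claim. ∎

### F. Proofs of the corollaries

**Corollary 1.** Each experience has $\varphi(r_i)\ge\varphi(h)=h$, which gives the lower bound. Hölder's inequality gives $\sum_ir_i^{2/3}\le N^{1/3}(bT)^{2/3}$. The last claim follows from Theorems 1 and 2. ∎

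**Corollary 2.** We have $N\le n+T/m\le2T/m$, so Theorem 1 and Corollary 1 give the upper bound.

At least $\lfloor T/m\rfloor-n\ge T/(4m)$ insertions are followed by $nm$ steps within the horizon. Under FIFO, each of these experiences has $r_i=r\ge1$. Hence $C_T\ge Tr^{-1/3}/4$, and Theorem 2 applies.

Under the other two rules, an insertion overwrites any given slot with conditional probability at most $1/(n-1)$. Use the construction of Appendix D with any choice of anchor slots and windows of length $\ell=m\lceil n/10\rceil$. A new experience enters a test slot with probability at least $1-\lfloor n/2\rfloor/(n-1)\ge1/3$. Its window contains $\lceil n/10\rceil-1\le(n-1)/10$ further insertions, so it survives with probability at least $9/10$. Moreover, $\varphi(h\ell)\ge\varphi(r/10)\ge r^{2/3}/10$. Eq. (8) and Lemma 4 give

$$
\mathbb E\,\mathrm{Reg}_T\ge\frac1b\cdot\frac T{4m}\cdot\frac13\cdot\frac{r^{2/3}}{900}=\frac{Tr^{-1/3}}{10800}.\qquad∎
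$$

**Corollary 3.** Subadditivity of $\varphi$ within each slot gives $C_T\ge(n/b)\varphi(hT)$, which is the lower bound.

For the upper bound, fix a slot and cut its lifetimes at the steps $2^l$. This can only increase the sum of their $2/3$ powers. The block $[2^l,2^{l+1})$ is divided into $L$ pieces with $\mathbb EL\le2$. By Hölder's inequality it contributes at most $L^{1/3}2^{2l/3}$. By Jensen's inequality, the expected total for the slot is at most

$$
\frac{2^{1/3}T^{2/3}}{1-2^{-2/3}}<4T^{2/3}.
$$

Multiplying by $nh^{2/3}/b$ gives the claim. ∎

**Corollary 4.** Use the construction of Appendix D on a static buffer, with $\delta_i=\min\{1,(hM)^{-1/3}\}$ and the same $\sigma_i$ throughout. Because the sampler restarts, each period has the same expected contribution to Eq. (8) as the first. By Lemma 4 with horizon $M$, this contribution is at least $n\varphi(hM)/180$. Summing over the $T/M$ periods and dividing by $b$ gives $T\varphi(hM)/(180hM)$, which is the stated bound. ∎
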